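# Long-time Analysis of Stochastic ADMM along Manifolds of Nonsmooth Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how stochastic ADMM moves among the minimizers of a nonconvex, nonsmooth composite problem. With step size $\gamma$, this motion takes order $\gamma^{-2}$ iterations, far beyond the range of the usual approximation by a stochastic differential equation (SDE). We prove that on this scale the iterates are described by a diffusion on the manifold of minimizers, and we compute its drift. The theorem also covers the proximal stochastic gradient and stochastic subgradient methods, and carries the theory of Katzenberger and of Li, Wang and Arora over to objectives with kinks. The new drift terms come from the variation of the Lagrange multiplier and from a Markov chain living within distance $O(\gamma)$ of the kink. We derive two consequences. First, two oracles with the same covariance, hence the same SDE, can drive the algorithm to different minimizers. Second, near a minimizer where strict complementarity fails, the drift becomes a logarithmic attraction common to all these methods. Under an explicit condition on the covariance, the iterates abandon the strictly complementary minimizers in favor of the degenerate ones.

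## 1 Introduction

We study stochastic methods for the composite problem

$$\min_{x\in\mathbb R^n} H(x):=f(x)+h(Ax). \tag{1}$$

Here $f$ is differentiable, possibly nonconvex, and accessible through noisy gradients, $A\in\mathbb R^{m\times n}$, and $h$ is a nonsmooth weakly convex regularizer. Such regularizers are designed to place solutions on their kinks. In overparametrized models, the solutions also fail to be isolated.

Guo, Wang and Xiao [11] proposed a stochastic proximal linearized ADMM (SPLA) for (1), with penalty $\rho$ and with $h$ replaced by its Moreau envelope $h_\mu$. Up to a rescaling of time, they model it by

$$d\mathbf x=-\nabla H_\mu(\mathbf x)\,dt+\sqrt\gamma\,\sigma(\mathbf x)\,dW,\qquad H_\mu=f+h_\mu\circ A, \tag{2}$$

where $\gamma\asymp1/\rho$ is the step size and $\sigma\sigma^T$ is the noise covariance. They study (2) under a Łojasiewicz inequality and decaying noise. The link to the algorithm is a weak approximation in the spirit of [17], valid for $O(\rho)$ iterations at fixed $\mu$. For stochastic gradient descent (SGD), such approximations extend to all times under strong convexity [16]. When minimizers are not isolated and the noise persists, however, the choice among them is made over order $\rho^2$ iterations.

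For smooth objectives this regime is well understood. Building on Katzenberger [13] and the local analysis of [3], Li, Wang and Arora [19] showed that SGD converges to a diffusion on the manifold of minimizers, whose coefficients involve the noise only through its covariance. Versions exist for local SGD [10] and Adam [24]. These results require several derivatives of the objective at the minimizers.

For nonsmooth objectives, Davis, Drusvyatskiy and Jiang [5, 6] and Bianchi, Hachem and Schechtman [2] project the iterates onto the active manifold and obtain a smooth stochastic gradient method with errors. The errors have size $O(\gamma^2)$ per step. They are harmless for saddle avoidance and asymptotic normality, but of leading order after $\gamma^{-2}$ steps. Related works treat the effective flow along a manifold of discontinuity [4], deterministic descent on the square root of a smooth loss [1], and the role of the noise distribution at sharply repulsive points [18]. To our knowledge, the diffusion limit along nonsmooth minimizers has not been identified for any of the methods considered here.

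**Contributions.** We identify this limit for SPLA, classical linearized ADMM, proximal SGD and the stochastic subgradient method (Theorem 1). Kinks may be curved, $A$ need not be surjective, and the noise may be degenerate or finitely supported. The smoothing parameter may be zero or of order $1/\rho$.

We then show that no model determined by the objective and the noise covariance, including (2), describes SPLA on this scale (Theorem 2). Finally, we prove a selection principle with no smooth counterpart: under an explicit covariance condition, the noise drives all four methods to minimizers that violate strict complementarity (Proposition 1 and Theorem 3).

We borrow the limit map from [13], the projection onto the active manifold from [5], averaging by occupation measures from [15], and heavy-traffic arguments from queueing theory [7, 14].

**Organization.** Section 2 gives the assumptions, and Section 3 the algorithms and the limiting system. Section 4 proves the limit theorem. Sections 5 and 6 establish its two consequences.

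## 2 Notations and Preliminaries

We write $\partial$ for the Fréchet subdifferential, $D$ for derivatives, and $\nabla_\Gamma$ for the gradient along a manifold $\Gamma$. Smooth means $C^\infty$. Positive constants $C,c_0$ do not depend on $\gamma$ and may change between lines.

Let $h_\mu(z)=\min_w\{h(w)+\|w-z\|^2/(2\mu)\}$ and $h_0=h$. If $h$ is $\varrho$-weakly convex and $L_h$-Lipschitz, then for small $\mu\ge0$ the function $h_\mu$ is $2\varrho$-weakly convex, and

$$v\in\partial h_\mu(z)\ \Longrightarrow\ v\in\partial h(z-\mu v),\quad \|v\|\le L_h. \tag{3}$$

### 2.1 Assumptions

**Assumption 1**

*(i) $f$ is $C^1$, and $h$ is $\varrho$-weakly convex and $L_h$-Lipschitz.*

*(ii) The oracle returns $\widetilde\nabla f(x^k)=\nabla f(x^k)+\xi^k$, where $\xi^k=\xi(x^k,\zeta_k)$ and the $\zeta_k$ are i.i.d. The map $\xi$ is bounded, measurable and continuous in $x$. The vector $\xi(x,\zeta)$ has mean zero and covariance $\Sigma(x)=\sigma(x)\sigma(x)^T$.*

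**Assumption 2** *There is a connected smooth embedded submanifold $\Gamma\subset\mathbb R^n$ with the following properties.*

*(i) $f$ is smooth near $\Gamma$, and near $A\Gamma$,*
$$h(z)=q(z)+\max_{\omega\in K}\langle\omega,c(z)\rangle,$$
*where $q,c$ are smooth and $K\subset\mathbb R^r$ is compact and convex with nonempty interior.*

*(ii) For $y\in\Gamma$, we have $c(Ay)=0$, and $J(y):=Dc(Ay)A$ is surjective.*

*(iii) Put $F=f+q\circ A$, and let $\mathcal M$ be the manifold $\{c(Ax)=0\}$ near $\Gamma$. Every $y\in\Gamma$ is a critical point of $F|_{\mathcal M}$, with positive semidefinite Hessian whose kernel is $T_y\Gamma$.*

**Remark 1** Item (i) is Shapiro's decomposability [21]. It holds locally for the $\ell_1$ norm, sums of Euclidean norms, finite maxima of smooth functions, and MCP and SCAD away from their nonzero knots. Item (ii) requires only transversality of $A$ to the kink. Item (iii) is the hypothesis of [19], imposed on the active manifold $\mathcal M$.

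### 2.2 Geometry near the Minimizers

The function $H$ has a constant value $H_*$ on $\Gamma$. Define the smooth multipliers $\omega_*$ and $u_*$ on $\Gamma$ by

$$\nabla F(y)+J(y)^T\omega_*(y)=0,\qquad u_*(y)=\nabla q(Ay)+Dc(Ay)^T\omega_*(y). \tag{4}$$

By the chain rule [20, Theorem 10.6], $\partial H(y)=J^T(K-\omega_*)$. Thus *strict complementarity*, $0\in\operatorname{ri}\partial H(y)$, holds exactly on
$$\Gamma^\circ:=\{y\in\Gamma:\omega_*(y)\in\operatorname{int}K\}.$$

At $y\in\Gamma$, let $P$ and $P_N$ be the orthogonal projectors onto $T_y\Gamma$ and $N:=\operatorname{range}J^T$. Derivatives of functions on $\Gamma$ are extended by zero on $(T_y\Gamma)^\perp$. Set

$$B=Dc^T(JJ^T)^{-1}J,\qquad Q_*=\nabla^2\big(q+\langle\omega_*,c\rangle\big),\qquad Q(g)=\nabla^2\big\langle (JJ^T)^{-1}Jg,\,c\big\rangle,$$

where only $q$ and $c$ are differentiated, at $Ay$. Note that $A^TB=P_N$ and $JB^T=Dc$.

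Let $\Pi$ be the nearest-point projection onto $\mathcal M$. Let $\Psi(x)$ be the limit of the gradient flow of $F|_{\mathcal M}$ from $x\in\mathcal M$. The limit map of a smooth flow near a normally attracting manifold of equilibria is $C^3$ [8, 9]. Hence $\Phi:=\Psi\circ\Pi$ is a $C^3$ retraction of a neighborhood of $\Gamma$ onto $\Gamma$. For compact $\Gamma'\subset\Gamma^\circ$, define the tube

$$\mathcal U(\Gamma')=\{x:\Phi(x)\in\Gamma',\ \|x-\Phi(x)\|\le r_0\},$$

where $r_0=r_0(\Gamma')>0$ is always taken sufficiently small.

**Lemma 1**

*(i) $D\Phi(x)(\nabla F(x)+J(x)^T\omega)=0$ for all $\omega\in\mathbb R^r$ and all $x\in\mathcal M$ near $\Gamma$.*

*(ii) On $\Gamma$, we have $D\Phi=P$, and $D^2\Phi$ vanishes on $N\times N$.*

*(iii) $H(x)\ge H_*+c_0\|x-\Phi(x)\|^2$ on $\mathcal U(\Gamma')$.*

*Proof.* On $\mathcal M$, the derivative $D\Pi$ is the orthogonal projector onto $\ker J$, and $\Psi$ is constant along the flow. This gives (i). Differentiating $D\Psi\,\nabla_{\mathcal M}F=0$ at $y\in\Gamma$ shows that $D\Psi$ vanishes on the range of the Hessian. It is the identity on $T_y\Gamma$, so $D\Phi=P$. Also, $\Phi$ is locally constant on $y+N$, which proves (ii).

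Finally, $K$ contains a ball of fixed radius about $\omega_*(\Phi x)$. Therefore
$$H(x)\ge F(x)+\langle\omega_*(\Phi x),c(Ax)\rangle+c_0\|c(Ax)\|\ge F(\Pi x)+(c_0-Cr_0)\|x-\Pi x\|.$$
Assumption 2(iii) now gives (iii). □

## 3 Algorithms and Continuous-Time System

### 3.1 Four Methods

Fix $\nu\ge0$, put $\mu=\nu\gamma$, and let $\gamma\to0$. For ADMM, fix $\lambda\ge\|A\|^2$ and $\kappa\in\{0,1\}$, put $\rho=1/(\lambda\gamma)$, and iterate

$$\begin{aligned}
x^{k+1}&=x^k-\gamma\big(\widetilde\nabla f(x^k)+A^Tu^k+\rho A^T(Ax^k-z^k)\big),\\
z^{k+1}&=\arg\min_z\big\{h_\mu(z)-\langle u^k,z\rangle+\tfrac\rho2\|Ax^{k+1}-z\|^2\big\},\\
u^{k+1}&=u^k+\rho^\kappa(Ax^{k+1}-z^{k+1}).
\end{aligned}$$

The case $\kappa=0$ is SPLA, and $\kappa=1$ is classical linearized ADMM. We obtain $z^0,u^0$ from the last two lines, starting from $x^0$ and any $\|u^{-1}\|\le L_h$. We also consider two other methods, with assigned values of $(\lambda,\kappa)$:

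- *Proximal SGD*, for $A=I$: $x^{k+1}=\operatorname{prox}_{\gamma h_\mu}(x^k-\gamma\widetilde\nabla f(x^k))$, with $(\lambda,\kappa)=(1,0)$.
- *The stochastic subgradient method*: $x^{k+1}=x^k-\gamma(\widetilde\nabla f(x^k)+A^Tv^k)$, for a measurable selection $v^k\in\partial h_\mu(Ax^k)$, with $(\lambda,\kappa)=(0,0)$.

All four methods can be written, with $\bar x^k:=x^k-\gamma p^k$, as

$$\bar x^{k+1}=\bar x^k-\gamma(G^k+\xi^k),\qquad G^k=\nabla f(x^k)+A^Tv^k,\qquad v^k\in\partial h(A\bar x^k+\gamma d^k). \tag{5}$$

Here $v^k,p^k,d^k$ are bounded and measurable with respect to the $\sigma$-field $\mathcal F_k$ generated by $\zeta_0,\dots,\zeta_{k-1}$.

For ADMM, take $v^k=u^{k-1}+\rho(Ax^k-z^k)\in\partial h_\mu(z^k)$. Then
$$u^k=u^{k-1}+\rho^{\kappa-1}(v^k-u^{k-1}), \tag{6}$$
so $\|u^k\|\le L_h$. By (3), equation (5) holds with
$$p^k=-A^Tu^{k-1},\qquad d^k=Ap^k-\lambda(v^k-u^{k-1})-\nu v^k.$$
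For proximal SGD, let $v^k\in\partial h_\mu(x^k)$ come from the proximal step (any such $v^0$ will do), and take $p^k=-v^k$. For the subgradient method take $p^k=0$. In these two cases, $d^k=Ap^k-\nu v^k$.

### 3.2 The Layer Chain

Freeze $y\in\Gamma^\circ$ and put $\theta(a,g)=(\lambda B-A)a-(\lambda+\nu)Bg$. The motion across the kink, in units of $\gamma$, will be described by the *layer chain* on $N\times N$:

$$\delta^+=\delta-g-P_N\xi(y,\zeta),\qquad a^+=\kappa g, \tag{7}$$

where

$$g\in\partial H(y),\qquad Z:=\delta+B^T\theta(a,g)\ \text{ is normal to }\partial H(y)\text{ at }g. \tag{8}$$

A *stationary law at $y$* is a law $\Lambda$ of $(\delta,a,g)$ such that (8) holds almost surely and, with $\zeta$ independent, $(\delta^+,a^+)$ has the same law as $(\delta,a)$.

**Lemma 2** *Under every stationary law, $\|\delta\|$ has an exponential moment, uniformly on compact subsets of $\Gamma^\circ$, and $\mathbb E_\Lambda g=\mathbb E_\Lambda a=0$. For ADMM and proximal SGD a stationary law exists, and it is unique in each of these cases:*

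*(i) zero belongs to the support of $P_N\xi(y,\zeta)$;*

*(ii) the noise law is arbitrary and, with the other data fixed, $\omega_*$ lies outside a Lebesgue-null subset of $\operatorname{int}K$.*

*Proof.* The set $\partial H(y)$ contains a ball of $N$ about zero, and $Z-\delta$ is bounded. Thus (8) gives $\langle g,\delta\rangle\ge c_0\|\delta\|-C$, and Lemma 5 in Appendix A applies to $\|\delta\|$. Taking means in (7) gives $\mathbb E_\Lambda g=\mathbb E_\Lambda a=0$.

For ADMM and proximal SGD, write $Z=\delta+\Theta_1a-\Theta_2g$, where $\Theta_1=\lambda B^TB-I$ and $\Theta_2=(\lambda+\nu)B^TB$. Since $A^TB=P_N$, we have $\Theta_1\succeq0$ and $\Theta_2\succeq\Theta_1+I$ on $N$. Hence (8) defines $g$ as a Lipschitz function of $(\delta,a)$. The chain is Feller and tight, so it has an invariant law.

Run two chains with the same noise and with sets $\partial H(y)-\vartheta$ and $\partial H(y)-\vartheta'$. Such shifts correspond to changing $\omega_*$. Denote differences by hats. Monotonicity of normal cones gives $\langle\hat g+\hat\vartheta,\hat Z\rangle\ge0$. Expanding $\|\hat\delta-\hat g\|^2$, we obtain

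$$\|\hat\delta^+\|^2+\|\hat a^+\|_{\Theta_1}^2\le\|\hat\delta\|^2+\|\hat a\|_{\Theta_1}^2-\|\hat g\|^2+2\langle\hat\vartheta,\hat Z\rangle. \tag{9}$$

Any two invariant laws have a jointly invariant coupling, by Cesàro averaging. Under it,
$$\mathbb E\|\hat g\|^2\le2\langle\hat\vartheta,\mathbb E\hat\delta\rangle.$$
So the set-valued map $\vartheta\mapsto\mathbb E_\Lambda\delta$ is monotone, and therefore single-valued almost everywhere [23]. For two ergodic laws with $\hat\vartheta=0$, we get $\hat g=\hat a=0$. Then $\hat\delta$ is constant in time and, by the ergodic theorem, equals the difference of the means. This proves (ii).

In case (i), the support of an invariant law is preserved by the noiseless map. Comparing a noiseless orbit with the fixed point zero in (9) gives $g\to0$ along it. Every invariant law therefore charges the open set $\{g\in\operatorname{ri}\partial H(y)\}$. There $Z=0$ for both coupled chains, so $\hat\delta=0$. □

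### 3.3 The Limiting System

Write $D^2\Phi[\Sigma]=\sum_{i,j}\Sigma_{ij}\partial_i\partial_j\Phi$. For a stationary law $\Lambda$ at $y$, define

$$\begin{aligned}
b(y,\Lambda)={}&\tfrac12D^2\Phi[\Sigma]+\tfrac\nu2\nabla_\Gamma\|u_*\|^2+D\omega_*^TJ\,\mathbb E_\Lambda\delta\\
&-PA^T\,\mathbb E_\Lambda\big[Q(g)\big(A\delta+\theta(a,g)\big)\big].
\end{aligned} \tag{10}$$

The limiting system is

$$d\mathbf y=b(\mathbf y,\Lambda_t)\,dt+P(\mathbf y)\sigma(\mathbf y)\,dW,\qquad \Lambda_t\text{ stationary at }\mathbf y(t)\text{ for a.e. }t. \tag{11}$$

The first term of (10) has the form known from the smooth theory. The second shows that smoothing favors large multipliers. The third couples the variation of the multiplier to the mean displacement from the kink. The fourth vanishes when $c$ is affine.

## 4 Convergence to the Continuous-Time System

Fix $T>0$ and a compact set $\Gamma'\subset\Gamma^\circ$. The initial data may depend on $\gamma$, and we assume $x^0\to y_0\in\Gamma'$. Put
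$$k_*=\min\{k:x^k\notin\mathcal U(\Gamma')\}\wedge\lfloor T/\gamma^2\rfloor,\qquad S_\gamma=\gamma^2k_*,\qquad \mathbf x_\gamma(t)=x^{\lfloor t/\gamma^2\rfloor\wedge k_*}.$$

**Theorem 1** *Under Assumptions 1 and 2, for each of the four methods, $(\mathbf x_\gamma,S_\gamma)$ is tight as $\gamma\to0$. For every limit point $(\mathbf y,S)$:*

*(i) $\mathbf y$ is continuous, starts at $y_0$, takes values in $\Gamma'$, and is constant after $S$;*

*(ii) $\mathbf y$ is a weak solution of (11) up to the stopping time $S$;*

*(iii) on $\{S<T\}$, the point $\mathbf y(S)$ lies on the boundary of $\Gamma'$ in $\Gamma$.*

We prepare the proof with two lemmas. In this section, $o(1)$ denotes a quantity whose maximum over the indicated indices $k\le k_*$ tends to zero in probability. By the chain rule,
$$v^k=(\nabla q+Dc^T\omega^k)(A\bar x^k+\gamma d^k),\qquad \omega^k\in\arg\max_{\omega\in K}\langle\omega,c(A\bar x^k+\gamma d^k)\rangle.$$
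Define
$$y^k=\Phi(\bar x^k),\qquad \bar\delta^k=\frac{\bar x^k-\Pi\bar x^k}{\gamma},\qquad R_k=\|\bar\delta^k\|,\qquad g^k=J^T(\omega^k-\omega_*).$$
Coefficients without an argument are evaluated at $y^k$. With $\epsilon_k=\gamma+\|\bar x^k-y^k\|$, Taylor's formula gives

$$G^k=\nabla F(\bar x^k)+J(\bar x^k)^T\omega^k+\gamma\big(\nabla^2f\,p^k+A^T(Q_*+Q(g^k))d^k\big)+O(\gamma\epsilon_k), \tag{12}$$

$$G^k=g^k+O(\epsilon_k),\qquad v^k=u_*+Bg^k+O(\epsilon_k),\qquad \operatorname{dist}(\bar\delta^k,N)=O(\epsilon_kR_k), \tag{13}$$

$$\gamma^{-1}c(A\bar x^k+\gamma d^k)=J\bar\delta^k+Dc\,d^k+O(\epsilon_k(1+R_k)). \tag{14}$$

**Lemma 3** *There are $\alpha>0$ and deterministic integers $k_0$ with $\gamma k_0\to0$ such that:*

*(i) $\mathbb E[e^{\alpha R_k};\,k\le k_*]\le C$ for $k\ge k_0$;*

*(ii) $\epsilon_k=o(1)$ for $k\ge0$;*

*(iii) $\mathbf x_\gamma$ is tight, with continuous limit points.*

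*Proof.* A ball of fixed radius about $\omega_*$ lies in $K$. The maximality of $\omega^k$, together with (13) and (14), therefore gives, for small $r_0$,
$$\langle G^k,\bar\delta^k\rangle\ge c_0\|J\bar\delta^k\|-Cr_0R_k-C\ge c_0R_k-C.$$
Moreover, $R_{k+1}\le\|\bar\delta^k-G^k-\xi^k\|$ and $|R_{k+1}-R_k|\le C$. Lemma 5 yields
$$\mathbb E[e^{\alpha R_k};\,k\le k_*]\le(1-c_0)^ke^{\alpha R_0}+C.$$
Since $\gamma R_0\to0$, item (i) holds with $k_0=\lceil CR_0\rceil$. The first $k_0$ steps move the iterate by $O(\gamma k_0)$. A union bound for the remaining steps gives $\gamma R_k=o(1)$.

Let $\mathcal E(x)=F(\Pi x)-H_*$. Assumption 2(iii) gives
$$c_0\|\Pi x-\Phi x\|^2\le\mathcal E(x)\le C\|\nabla_{\mathcal M}F(\Pi x)\|^2.$$
Since $\nabla\mathcal E(\bar x^k)=\nabla_{\mathcal M}F(\Pi\bar x^k)+O(\gamma R_k)$, equation (12) implies
$$\mathcal E(\bar x^{k+1})\le(1-c_0\gamma)\mathcal E(\bar x^k)-\gamma\langle\nabla\mathcal E(\bar x^k),\xi^k\rangle+C\gamma^2(1+R_k).$$
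Iterate this inequality. The last terms contribute at most $C\gamma(1+\max_jR_j)=o(1)$. For each $k$, Azuma's inequality bounds the discounted noise sum, stopped at $k_*$, by $\gamma^{1/4}$ with probability at least $1-2e^{-c_0/\sqrt\gamma}$. A union bound proves (ii).

By Lemma 1(i) and (12),
$$y^{k+1}-y^k=-\gamma D\Phi(\bar x^k)\xi^k+O(\gamma^2(1+R_k)).$$
Item (i) and Burkholder's inequality give
$$\mathbb E\|y^{l\wedge k_*}-y^{k\wedge k_*}\|^4\le C(\gamma^2(l-k))^2,\qquad k_0\le k\le l\le T/\gamma^2.$$
Kolmogorov's criterion and (ii) prove (iii). □

Let $p_*=0$ for the subgradient method and $p_*=-A^Tu_*$ otherwise. Let $p'(a,g)$ equal $-a$ for ADMM, $-g$ for proximal SGD, and zero for the subgradient method. Put
$$d_*=Ap_*-\nu u_*,\qquad \delta^k=\bar\delta^k+B^Td_*,\qquad a^k=\kappa g^{k-1},\qquad k_1=\lceil\gamma^{-3/2}\rceil.$$

**Lemma 4** *For $k>k_1$,*
$$p^k=p_*+p'(a^k,g^k)+o(1),\qquad d^k=d_*+\theta(a^k,g^k)+o(1),$$
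$$\delta^{k+1}=\delta^k-g^k-P_N\xi^k+o(1).$$

*Proof.* The last identity follows from (5) and (13), because the derivative of $x-\Pi x$ equals $P_N$ on $\Gamma$. For proximal SGD and the subgradient method, the first two follow from (13). For ADMM they follow once we show
$$u^{k-1}=u_*+Ba^k+o(1).$$
If $\kappa=1$, then $u^{k-1}=v^{k-1}$, and this is again (13).

If $\kappa=0$, then (6) gives $u^{k-1}=\sum_jw_jv^j+o(1)$, where $k-k_1\le j<k$ and $w_j=\rho^{-1}(1-\rho^{-1})^{k-1-j}$. These weights increase, are at most $\lambda\gamma$, and sum to $1-o(1)$. By Lemma 3, the oscillation of $\bar x^j$ over such a window is $o(1)$. Now
$$\sum_jw_jG^j=-\gamma^{-1}\sum_jw_j(\bar x^{j+1}-\bar x^j)-\sum_jw_j\xi^j=o(1).$$
Here we use summation by parts for the first sum, and Azuma's inequality with a union bound for the second. Since $v^j=u_*(y^k)+B(y^k)G^j+o(1)$ in the window, we get $u^{k-1}=u_*+o(1)$. □

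*Proof of Theorem 1.* **Step 1: compactness.** Let $O_\gamma$ be the random measure giving mass $\gamma^2$ to $(\gamma^2k,\delta^k,a^k,g^k)$ for each $k_1<k<k_*$. Let
$$M_\gamma(t)=-\gamma\sum_{k<\lfloor t/\gamma^2\rfloor\wedge k_*}D\Phi(\bar x^k)\xi^k.$$
By Lemma 3, $(\mathbf x_\gamma,S_\gamma,M_\gamma,O_\gamma)$ is tight, and
$$\mathbb E\int(1+\|\delta\|^2)\,dO_\gamma\le C. \tag{15}$$
Take a limit point $(\mathbf y,S,M,O)$ and disintegrate $O=1_{[0,S]}(t)\,dt\,\Lambda_t$. Lemma 3 gives (i). It also shows that, with probability tending to one, the tube can only be left through the condition $\Phi(x)\in\Gamma'$. This gives (iii).

**Step 2: the fast variables.** Multiply (14) by $J^T(JJ^T)^{-1}$. The left side becomes a normal vector to $\partial H(y^k)$ at $g^k$. By Lemma 4, the right side becomes
$$\delta^k+B^T\theta(a^k,g^k)+(1+R_k)o(1).$$
Relation (8) is closed in $(y,\delta,a,g)$. Together with (13) and (15), this shows that $\Lambda_t$ is carried by triples in $N^3$ satisfying (8) at $\mathbf y(t)$, for almost every $t<S$.

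Take $\varphi\in C_c^1(\mathbb R^{2n})$ and $\psi\in C^1[0,T]$. Summation by parts gives
$$\gamma^2\sum_{k_1<k<k_*}\psi(\gamma^2k)\big(\varphi(\delta^{k+1},a^{k+1})-\varphi(\delta^k,a^k)\big)\to0.$$
By Lemma 4, we may replace the first value of $\varphi$ by $\varphi(\delta^k-g^k-P_N\xi^k,\kappa g^k)$. Replacing this by its conditional expectation costs $O(\gamma)$ in $L^2$. That expectation is a bounded continuous function of $(x^k,y^k,\delta^k,g^k)$. Passing to the limit,
$$\int_0^S\psi(t)\,\mathbb E_{\Lambda_t}\big[\varphi(\delta^+,a^+)-\varphi(\delta,a)\big]\,dt=0.$$
Using countable dense families of $\varphi$ and $\psi$, we conclude that $\Lambda_t$ is stationary at $\mathbf y(t)$ for almost every $t<S$.

**Step 3: the slow variable.** The map $x\mapsto D\Phi(x)(\nabla F(x)+J(x)^T\omega^k)$ vanishes at $\Pi\bar x^k$. Its derivative at $y^k$ in the direction $\bar\delta^k$ is
$$D^2\Phi[\bar\delta^k,g^k]+P\big(\nabla^2f+A^T(Q_*+Q(g^k))A\big)\bar\delta^k.$$
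The first term is $O(\epsilon_kR_k)$ by Lemma 1(ii) and (13). For the same reason,
$$\mathbb E\big[D^2\Phi(\bar x^k)[G^k+\xi^k,G^k+\xi^k]\mid\mathcal F_k\big]=D^2\Phi[\Sigma]+o(1).$$
Expand $\Phi(\bar x^{k+1})$ to second order and use (12) and Lemma 4. For $k>k_1$ we obtain

$$y^{k+1}-y^k=-\gamma D\Phi(\bar x^k)\xi^k+\gamma^2\big(\beta(y^k,\delta^k,a^k,g^k)+\chi_k+(1+R_k)o(1)\big). \tag{16}$$

Here the $\chi_k$ are bounded martingale differences, and
$$\beta=\tfrac12D^2\Phi[\Sigma]-P\Big(\nabla^2f\,(\bar\delta+p_*+p')+A^T(Q_*+Q(g))(A\bar\delta+d_*+\theta)\Big),$$
with $\bar\delta=\delta-B^Td_*$.

The last two terms in (16) vanish after summation, by Doob's inequality and (15). The first $k_1$ steps are negligible by Lemma 3(iii). Since $\beta$ is continuous with linear growth in $\delta$, (15) allows passage to the limit:
$$\mathbf y(t)=y_0+M(t)+\int_0^{t\wedge S}\mathbb E_{\Lambda_s}\beta\,ds.$$
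The martingales $M_\gamma$ have bounded fourth moments and jumps $O(\gamma)$. Their predictable brackets converge to $\int_0^{t\wedge S}P\Sigma P\,ds$. Thus $M$ is a continuous martingale with this bracket, for the right-continuous filtration of $(\mathbf y(t),M(t),t\wedge S)$. On an extension of the probability space it equals $\int_0^{t\wedge S}P\sigma\,dW$.

**Step 4: the drift.** Under a stationary law, $g$, $p'$ and $\theta$ have mean zero. The part of $\mathbb E_\Lambda\beta$ containing $Q(g)$ is therefore the last term of (10). Put
$$w=\mathbb E_\Lambda\bar\delta+p_*=\mathbb E_\Lambda\delta+(I-P_N)p_*+\nu B^Tu_*.$$
Apart from $\tfrac12D^2\Phi[\Sigma]$, what remains is
$$-P(\nabla^2f+A^TQ_*A)w+\nu PA^TQ_*u_*.$$
Differentiating (4) along $\Gamma$ gives
$$-P(\nabla^2f+A^TQ_*A)=D\omega_*^TJ,\qquad Du_*=Q_*AP+Dc^TD\omega_*.$$
Since $Jw=J\,\mathbb E_\Lambda\delta+\nu\,Dc\,u_*$, the remainder equals $D\omega_*^TJ\,\mathbb E_\Lambda\delta+\nu Du_*^Tu_*$. Hence $\mathbb E_\Lambda\beta=b(y,\Lambda)$. □

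**Corollary 1** *Suppose that $\Gamma=\Gamma^\circ$ is compact, the stationary law is unique at every point, and $\Sigma$ is positive definite on every $T_y\Gamma$. Then $x^{\lfloor t/\gamma^2\rfloor}$ converges in law, on bounded time intervals, to the unique weak solution of (11).*

*Proof.* Take $\Gamma'=\Gamma$, so that $S=T$. Stationarity is preserved under limits of $(y,\Lambda)$. Uniqueness and the moment bound of Lemma 2 therefore make $b$ continuous. A martingale problem with continuous nondegenerate covariance and bounded drift is well posed [22, Chapter 7], and we apply this in charts. □

**Remark 2** Varying multipliers arise naturally. Consider a model $\sum_j\alpha_j\phi(w_j)$ trained with a smooth finite-sum loss and penalty $\|\alpha\|_1$. Suppose the parameters of the units with $\alpha_j\ne0$ form a nondegenerate minimizer. The weights of the remaining units are free and parametrize $\Gamma$. Their multipliers are $\eta(w_j):=-\partial f/\partial\alpha_j$, and the sampling noise in these weights vanishes on $\Gamma$. Equation (11) becomes
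$$\dot w_j=\big(\mathbb E_{\Lambda_t}\delta_j+\nu\eta(w_j)\big)\nabla\eta(w_j).$$
Thus units with zero output weight can keep moving, although the first term of (10) vanishes.

## 5 Dependence on the Law of the Noise

Replacing $\xi$ by $-\xi$ leaves (2) unchanged. It can reverse the motion of the algorithm. Consider

$$f(x)=-\tfrac12\sin x_1\sin x_2,\qquad Ax=x_2,\qquad h(z)=|z|. \tag{17}$$

Since $H(x)\ge|x_2|/2$, the global minimizers form the line $\Gamma=\mathbb R\times\{0\}$.

**Theorem 2** *For every $\lambda\ge1$ and $\nu\ge0$ there is a bounded centered random vector $\xi$ with the following property. Let $x_\pm^k$ be the SPLA iterates for (17), started from zero, with i.i.d. noise distributed as $\pm\xi$. For every $\epsilon>0$ and all sufficiently large $t$,*
$$\lim_{\gamma\to0}\mathbb P\Big(\big\|x_\pm^{\lfloor t/\gamma^2\rfloor}\mp(\pi/2,0)\big\|\le\epsilon\Big)=1.$$

*Proof.* Assumption 2 holds with $q=0$, $c(z)=z$, $K=[-1,1]$ and $\mathcal M=\Gamma$. Identifying $\Gamma$ with $\mathbb R$, we have $\omega_*=u_*=\frac12\sin y$, and $\Phi$ is linear.

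Put $L=\lambda+\nu$ and $p_0=1/(4L+3)$. Let $\xi=(0,\eta)$, where $\eta=-(2L+1)$ with probability $p_0$, and $\eta=1/2$ otherwise. This vector is centered. The layer chain is $\delta^+=\delta-g-\eta$, where $g$ is the projection of $\delta/L$ onto $[-1-\omega_*,1-\omega_*]$.

The map $\delta\mapsto\delta-g$ is nondecreasing, and $\eta\le1+\omega_*$. Hence $I=[-L(1+\omega_*),\infty)$ is invariant. Below $I$, the chain is a random walk with positive drift. Every stationary law is therefore carried by $I$, where
$$Z=\delta-Lg=\big(\delta-L(1-\omega_*)\big)_+.$$
From any point of $I$, the negative value of $\eta$ leads to a point with $Z\ge1$. Consequently $\mathbb E_\Lambda\delta=\mathbb E_\Lambda Z\ge p_0$.

Apply Theorem 1 with $\Gamma'=[-2,2]$. Every limit satisfies
$$\dot{\mathbf y}=\tfrac12\cos\mathbf y\,\big(\mathbb E_{\Lambda_t}\delta+\tfrac\nu2\sin\mathbf y\big),\qquad \mathbf y(0)=0,\qquad p_0\le\mathbb E_{\Lambda_t}\delta\le C.$$
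It stays in $[0,\pi/2)$, so $S=T$, and it obeys $\dot{\mathbf y}\ge\frac{p_0}2\cos\mathbf y$. This proves the claim for $x_+$. Since $f$ and $h$ are even, $x_-$ has the law of $-x_+$. □

**Remark 3** Any model determined by $f,h,A,\Sigma$ and the algorithm's parameters makes the same prediction for both oracles. For at least one of them, its weak error on $\sin x_1$ is bounded away from zero after order $\rho^2$ iterations. The example satisfies the standing Assumptions 1 and 2 of [11]. It does not conflict with the approximation stated there, which concerns $O(\rho)$ iterations at fixed $\mu$.

## 6 Convergence to Degenerate Minimizers

We now examine the boundary of $\Gamma^\circ$. Suppose that $K$ is a polytope and that $\omega_*(\hat y)$ lies in the relative interior of a facet with outer normal $\phi$. Near $\hat y\in\Gamma$, define the slack and a unit vector by

$$\varepsilon(y)=\max_{\omega\in K}\langle\phi,\omega-\omega_*(y)\rangle,\qquad e(y)=\frac{J^+\phi}{\|J^+\phi\|},\qquad J^+=J^T(JJ^T)^{-1}.$$

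The vector $e$ is the normal direction in which the slope of $H$ vanishes as $y\to\hat y$.

**Proposition 1** *For all four methods, uniformly over $y\in\Gamma^\circ$ near $\hat y$ and over stationary laws,*
$$b(y,\Lambda)=-\tfrac12\langle e,\Sigma e\rangle\,\nabla_\Gamma\log\varepsilon+O\big(1+\varepsilon^{-1/2}\|\nabla_\Gamma\varepsilon\|\big).$$

The leading term is an analogue of Kingman's formula [14]. The proof adapts the drift method of [7].

*Proof.* Put $\varepsilon'=\varepsilon/\|J^+\phi\|$. The set $\partial H(y)$ lies in the half-space $\{\langle e,g\rangle\le\varepsilon'\}$ of $N$, and agrees with it in a ball of fixed radius $2r_1$ about zero. Write
$$X=\langle e,\delta\rangle,\qquad \delta^\perp=\delta-X_+e,\qquad R=\|\delta^\perp\|=\operatorname{dist}(\delta,\mathbb R_+e).$$
For $R>0$, test (8) against $\varepsilon'e+r_1\delta^\perp/R\in\partial H(y)$. This gives
$$\langle g,\delta\rangle\ge\varepsilon'X_++(r_1-\varepsilon')R-C,$$
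and hence $\langle g,\delta^\perp\rangle\ge r_1R/2-C$. Since $R^+\le\|\delta^\perp-g-P_N\xi\|$, Lemma 5 yields $\mathbb E_\Lambda R^2\le C$, uniformly in $y$.

The bounded variable $U=\varepsilon'-\langle e,g\rangle\ge0$ has mean $\varepsilon'$. Thus $\mathbb E_\Lambda U^2\le C\varepsilon$. If $U>0$, then $JZ$ belongs to a normal cone of $K$ that does not contain $\phi$. There are finitely many such closed cones, so $\|Z\|\le C\operatorname{dist}(Z,\mathbb R_+e)$. It follows that $|X|\le C(1+R)$ on $\{U>0\}$, and
$$\mathbb E_\Lambda|XU|\le C\sqrt\varepsilon.$$

Stationarity of the second moments in (7) gives
$$\mathbb E_\Lambda[g\delta^T+\delta g^T]=\mathbb E_\Lambda[gg^T]+P_N\Sigma P_N. \tag{18}$$
Its $(e,e)$ entry reads
$$2\varepsilon'\,\mathbb E_\Lambda X=\langle e,\Sigma e\rangle+2\mathbb E_\Lambda[XU]+\mathbb E_\Lambda(\varepsilon'-U)^2=\langle e,\Sigma e\rangle+O(\sqrt\varepsilon).$$
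Now $\mathbb E_\Lambda\delta=e\,\mathbb E_\Lambda X+O(1)$ and $D\omega_*^TJe=-\nabla_\Gamma\varepsilon/\|J^+\phi\|$. The third term of (10) therefore has the asserted form.

Finally, $\mathbb E_\Lambda[g\delta^T]=\mathbb E_\Lambda[gX]e^T+O(1)$. Its symmetric part is bounded by (18), so $\mathbb E_\Lambda[gX]$ is bounded. The other three terms of (10) are thus $O(1)$. □

For the global statement we need the following hypotheses.

**Assumption 3**

*(i) $\Gamma$ is compact, $K$ is a polytope, and $\Delta:=\Gamma\setminus\Gamma^\circ$ is a nonempty smooth submanifold of lower dimension.*

*(ii) At each $\hat y\in\Delta$, the multiplier lies in the relative interior of a facet of $K$, and the Hessian of $\varepsilon$ is positive definite on $T_{\hat y}\Gamma\cap(T_{\hat y}\Delta)^\perp$. We denote the orthogonal projector onto this space by $P_\Delta$.*

*(iii) $\Sigma$ is positive definite on every $T_y\Gamma$.*

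*(iv) For some $\epsilon_0>0$, the set $\{H\le H_*+\epsilon_0\}$ is compact, and $H$ has no critical value in $(H_*,H_*+\epsilon_0]$.*

Item (iv) is automatic for coercive semialgebraic $H$.

**Theorem 3** *Suppose that Assumptions 1–3 hold, that $x^0\to y_0\in\Gamma$, and that*

$$\operatorname{Tr}(P_\Delta\Sigma)<2\langle e,\Sigma e\rangle\quad\text{on }\Delta. \tag{19}$$

*For each of the four methods there is a constant $C$ such that every compact subset of $\Gamma^\circ$ has a neighborhood $\mathcal O\subset\mathbb R^n$ with*
$$\limsup_{\gamma\to0}\mathbb P\big(x^{\lfloor t/\gamma^2\rfloor}\in\mathcal O\big)\le C/t\qquad\text{for all }t>0.$$
*If moreover $\Gamma=\arg\min H$, then for every $\epsilon>0$,*
$$\limsup_{\gamma\to0}\mathbb P\big(\operatorname{dist}(x^{\lfloor t/\gamma^2\rfloor},\Delta)>\epsilon\big)\le C/t.$$

Theorem 1 does not apply on $\Delta$. We bypass this by counting excursions, which requires no description of the algorithm at $\Delta$.

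*Proof.* **Step 1: a Lyapunov function.** Let $s=\operatorname{dist}(\cdot,\Delta)$, $V=s^2$, and $\Gamma_\ell=\{y\in\Gamma:s(y)\ge\ell\}$. For any choice of stationary law, write
$$\mathcal LV=\langle\nabla V,b\rangle+\tfrac12\operatorname{Tr}(P\Sigma P\,\nabla^2V).$$
Assumption 3(ii) gives $\varepsilon\asymp s^2$, $\|\nabla_\Gamma\varepsilon\|=O(s)$ and $\langle\nabla V,\nabla_\Gamma\varepsilon\rangle=4\varepsilon+O(s^3)$. By Proposition 1, as $s\to0$,
$$\mathcal LV=\operatorname{Tr}(P_\Delta\Sigma)-2\langle e,\Sigma e\rangle+o(1),$$
with the right side evaluated at the nearest point of $\Delta$. Since $\|\nabla V\|^2=4V$, condition (19) provides $s_0,\eta>0$ such that

$$-C\le\mathcal LV\le-\eta,\qquad \mathcal L(V^{1+\eta})\le0\qquad\text{on }\{0<s\le s_0\}. \tag{20}$$

**Step 2: reaching $\Delta$.** Consider any limit in Theorem 1 with $\Gamma'=\Gamma_\ell$, where $\ell<s_0/2$. We claim that $\mathbb ES\le C$, independently of $\ell$ and $T$.

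Choose a Morse function $\chi$ on $\Gamma$ whose critical points all lie in $\{s<s_0/2\}$. This is possible because a diffeomorphism of the connected manifold $\Gamma$ can move any finite set into a given nonempty open set. On $\Gamma_{s_0/2}$ the drift is bounded and the covariance is nondegenerate. Hence $\mathcal Le^{L\chi}\ge c_0$ there for large $L$. By Itô's formula, the conditional expected time to reach $\{s\le s_0/2\}$ or be stopped is at most $C$.

From that set, (20) bounds by $C$ the conditional expected time to reach $\{s=s_0\}$ or be stopped. Since $V$ is a supermartingale during this phase, the process reaches $\{s=s_0\}$ with conditional probability at most $1/4$. Summing over successive cycles proves the claim. Taking $T>t$, we get

$$\limsup_{\gamma\to0}\mathbb P(S_\gamma\ge t)\le C/t. \tag{21}$$

If $y_0\notin\Gamma_\ell$, then $S_\gamma=0$ for small $\gamma$, and (21) is trivial.

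**Step 3: entry into the tubes.** Fix $t$ and $0<3\ell<s_1<s_0$. By Lemma 6, there are numbers $\epsilon_\gamma\to0$ such that, with probability tending to one, $H(x^k)\le H_*+\epsilon_\gamma$ for all $k\le t/\gamma^2$. Kill the process when this first fails. Before killing, Lemma 1(iii) shows that an iterate in any fixed tube is within $O(\sqrt{\epsilon_\gamma})$ of its image under $\Phi$.

Set $\hat s_k=s(\Phi x^k)$ when $x^k\in\mathcal U(\Gamma_{\ell/2})$, and $\hat s_k=\ell/2$ otherwise. Steps have length $O(\gamma)$, so tubes are entered and left only through their condition on $\Phi(x)$. In particular, $|\hat s_{k+1}-\hat s_k|=O(\gamma)$ before killing. By (21), the sequence $\hat s_k$ falls below $\ell$ by iteration $t/\gamma^2$, except with limiting probability at most $C/t$.

**Step 4: no return.** Begin an excursion whenever $\hat s_k$ reaches $2\ell$ after having been below $\ell$. End it when $x^k$ leaves the tube over $\{\ell\le s\le s_1\}$. By the Markov property, Theorem 1 applies to each excursion. Its conclusions are uniform over the possible initial states, since it allows arbitrary convergent sequences of initial points.

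For each limiting excursion, $V^{1+\eta}$ is a supermartingale started at $(2\ell)^{2+2\eta}$. For small $\gamma$, the conditional probability that an excursion exits above $s_1$ within $t/\gamma^2$ steps is therefore at most
$$2(2\ell/s_1)^{2+2\eta}.$$
Also, $V$ has bounded drift and quadratic variation rate at most $CV$. By Doob's inequality, for small $c_0$, it leaves $(\ell^2,9\ell^2)$ within time $c_0\ell^2$ with probability at most $1/4$. Thus, for small $\gamma$, each excursion lasts at least $c_0\ell^2/\gamma^2$ steps with conditional probability at least $1/2$.

The expected number of excursions begun by iteration $t/\gamma^2$ is consequently at most $2(1+t/(c_0\ell^2))$. Combining these bounds,
$$\limsup_{\gamma\to0}\mathbb P\big(x^{\lfloor t/\gamma^2\rfloor}\in\mathcal U(\Gamma_{2s_1})\big)\le\frac Ct+4\Big(1+\frac t{c_0\ell^2}\Big)\Big(\frac{2\ell}{s_1}\Big)^{2+2\eta}.$$
Let $\ell\to0$. For small $s_1$, the tube $\mathcal U(\Gamma_{2s_1})$ is a neighborhood of any given compact subset of $\Gamma^\circ$, which proves the first assertion.

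If $\Gamma=\arg\min H$, Lemma 6 and compactness give $\operatorname{dist}(x^{\lfloor t/\gamma^2\rfloor},\Gamma)\to0$ in probability. The second assertion follows. □

**Remark 4** For isotropic noise, (19) holds exactly when $\Delta$ has codimension one in $\Gamma$. For example, let
$$H(x)=(x_1^2+x_2^2-1)^2+x_3^2-\Big(\frac12+\frac{x_1}{1+x_1^2+x_2^2}\Big)x_3+|x_3|,$$
with $A=I$ and $h(z)=|z_3|$. The global minimizers form the unit circle in $\{x_3=0\}$. The restriction of $H$ to this plane is rotationally invariant, so the smooth theory applied to it prefers no point. Here $\varepsilon=(1-x_1)/2$, and Theorem 3 shows that all four methods select $(1,0,0)$. This is the only minimizer at which strict complementarity fails.

## 7 Conclusion

We identified the system that governs stochastic ADMM and related methods along a manifold of nonsmooth minimizers. Away from degeneracy, its drift depends on the algorithm and on the noise law beyond its covariance, so no SDE of the form (2) can describe it in general. Near degeneracy, the leading drift is common to all four methods, and under (19) it determines which minimizers are selected. Our results assume bounded noise and constant parameters, and give no rate in $\gamma$. We have not determined the behavior at $\Delta$ when (19) fails or when several facets become active together.

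## A Some Technical Results

The first lemma is a form of Hajek's drift estimate [12].

**Lemma 5** *Let $R_k\ge0$ be adapted. Suppose that, on an event in $\mathcal F_k$,*
$$|R_{k+1}-R_k|\le C_1,\qquad \mathbb E[R_{k+1}^2\mid\mathcal F_k]\le R_k^2-c_1R_k+C_1.$$
*Then, on that event,*
$$\mathbb E[e^{\alpha R_{k+1}}\mid\mathcal F_k]\le(1-c_2)e^{\alpha R_k}+C_2,$$
*where $\alpha,c_2,C_2>0$ depend only on $c_1,C_1$. If the hypotheses always hold and $(R_k)$ is stationary, then $\mathbb Ee^{\alpha R_0}\le C_2/c_2$.*

*Proof.* When $R_k\ge2C_1/c_1$, Jensen's inequality gives $\mathbb E[R_{k+1}-R_k\mid\mathcal F_k]\le-c_1/4$. Apply $e^x\le1+x+x^2$, valid for $|x|\le1$, with small $\alpha$. Smaller values of $R_k$ contribute the constant $C_2$.

In the stationary case, iteration and concavity give
$$\mathbb E[e^{\alpha R_0}\wedge L]\le\mathbb E\big[\big((1-c_2)^ke^{\alpha R_0}+C_2/c_2\big)\wedge L\big].$$
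Let $k\to\infty$ and then $L\to\infty$. □

**Lemma 6** *Under Assumptions 1 and 3(iv), if $H(x^0)\to H_*$, then for all $T,\epsilon>0$,*
$$\mathbb P\Big(\max_{k\le T/\gamma^2}H(x^k)>H_*+2\epsilon\Big)\to0.$$

*Proof.* We may assume $2\epsilon<\epsilon_0$. Divide the iterations into blocks of $\lfloor1/\gamma\rfloor$ steps. By Azuma's inequality and a union bound, with probability tending to one, all partial sums of $\gamma\xi^k$ within these blocks have norm at most $\gamma^{1/4}$.

We claim that, for small $\gamma$, any such block starting in $\{H\le H_*+\epsilon\}$ stays in $\{H\le H_*+2\epsilon\}$ and ends in $\{H\le H_*+\epsilon\}$. Otherwise, take counterexamples with $\gamma\to0$, interpolate them with time step $\gamma$, and stop them on leaving $\{H\le H_*+\epsilon_0\}$. The map $\partial h$ is bounded, with closed graph and convex values. By (5) and the Arzelà–Ascoli theorem, a subsequence therefore converges uniformly to a solution of $\dot x\in-\partial H(x)$.

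The chain rule for weakly convex functions gives $\frac d{dt}H(x)=-\|\dot x\|^2$ almost everywhere. The limit stays in $\{H\le H_*+\epsilon\}$, so it is not stopped before time one. It ends strictly below that level, because $H_*+\epsilon$ is not a critical value. This contradiction proves the claim, and induction over the blocks completes the proof. □

## References

[1] S. Arora, Z. Li, and A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. In *Proc. ICML*, 2022.

[2] P. Bianchi, W. Hachem, and S. Schechtman. Stochastic subgradient descent escapes active strict saddles on weakly convex functions. *Math. Oper. Res.*, 49, 2024.

[3] G. Blanc, N. Gupta, G. Valiant, and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. In *Proc. COLT*, 2020.

[4] V. S. Borkar. Stochastic gradient descent with discontinuity across a manifold, 2026. arXiv:2608.07618.

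[5] D. Davis, D. Drusvyatskiy, and L. Jiang. Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization. arXiv:2108.11832.

[6] D. Davis, D. Drusvyatskiy, and L. Jiang. Asymptotic normality and optimality in nonsmooth stochastic approximation. *Ann. Statist.*, 52, 2024.

[7] A. Eryilmaz and R. Srikant. Asymptotically tight steady-state queue length bounds implied by drift conditions. *Queueing Syst.*, 72:311–359, 2012.

[8] K. J. Falconer. Differentiation of the limit mapping in a dynamical system. *J. London Math. Soc.*, 27:356–372, 1983.

[9] N. Fenichel. Geometric singular perturbation theory for ordinary differential equations. *J. Differential Equations*, 31:53–98, 1979.

[10] X. Gu, K. Lyu, L. Huang, and S. Arora. Why (and when) does local SGD generalize better than SGD? In *Proc. ICLR*, 2023.

[11] J. Guo, X. Wang, and X. Xiao. Continuous-time analysis of a stochastic ADMM method for nonconvex composite optimization. Preprint, October 2025.

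[12] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*, 14:502–525, 1982.

[13] G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.*, 19:1587–1628, 1991.

[14] J. F. C. Kingman. The single server queue in heavy traffic. *Proc. Cambridge Philos. Soc.*, 57:902–904, 1961.

[15] T. G. Kurtz. Averaging for martingale problems and stochastic approximation. In *Applied Stochastic Analysis*, pages 186–209. Springer, 1992.

[16] L. Li and Y. Wang. On uniform-in-time diffusion approximation for stochastic gradient descent, 2022. arXiv:2207.04922.

[17] Q. Li, C. Tai, and W. E. Stochastic modified equations and dynamics of stochastic gradient algorithms I: Mathematical foundations. *J. Mach. Learn. Res.*, 20(40):1–47, 2019.

[18] S. Li and J. Hu. Stochastic subgradient descent at sharply repulsive points: A bounded noise counterexample and Gaussian noise avoidance, 2026. arXiv:2610.07777.

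[19] Z. Li, T. Wang, and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. In *Proc. ICLR*, 2022.

[20] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

[21] A. Shapiro. On a class of nonsmooth composite functions. *Math. Oper. Res.*, 28:677–692, 2003.

[22] D. W. Stroock and S. R. S. Varadhan. *Multidimensional Diffusion Processes*. Springer, 1979.

[23] E. H. Zarantonello. Dense single-valuedness of monotone operators. *Israel J. Math.*, 15:158–166, 1973.

[24] K. Zhang, H. Wen, X. Li, and K. Lyu. Fine-grained analysis of Adam's implicit bias near the minimizer manifold, 2026. arXiv:2612.00236.
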